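\documentclass[aps,prx,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{An Elementary Proof of the Low-Noise Degeneracy Onset
in Six Families of Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under weak independent Pauli noise, the most probable error need not lie in
the most probable logical class. Zhao and Yan determined the least error
weight $m=\lceil d/2\rceil+r$ at which this happens in six code families, each
on an explicit region of noise directions. They found $r=0$ for odd-distance
planar codes and for the concatenated $[[4,1,2]]$ and $[[5,1,3]]$ codes (the
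latter from depth two), $r=1$ for odd-distance toric codes and the Gross code,
and $r=2$ for a separable hypergraph product family. Their proof uses
machine-checked invariant cones and satisfiability searches. We give a proof
that can be checked by hand, given the published distances of the
$[[72,12,6]]$ and $[[144,12,12]]$ codes. Each concatenated family is treated
by cutting one lightest logical operator in two, without a recursion for the
decoders. The toric and hypergraph product families share a single argument.
The Gross code reduces to a short classification of its light stabilizers.
Our noise regions contain the original ones, and four of the six are larger.
\end{abstract}

\maketitle

\section{Introduction}

Several mediocre explanations of a syndrome can together outweigh the best
one. A maximum-probability (MP) decoder returns the logical class of the best
single error. A degenerate maximum-likelihood (MLD) decoder adds up the
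probabilities in each class before it compares them. In the
statistical-mechanical picture of decoding, the first minimizes an energy and
the second a free energy \cite{Dennis}. The class sums are hard to compute in
general \cite{IyerPoulin}, although they can be evaluated or approximated for
concatenated and surface codes \cite{Poulin,BSV}. The number of light errors
is also known to shape the low-noise failure rate of topological codes
\cite{Entropy}.

Zhao and Yan \cite{ZY} asked at which error weight the two rules first
disagree. Let each qubit independently suffer $X$, $Y$, or $Z$ with
probabilities $t(x,y,z)$, where $x,y,z>0$ and $x+y+z=1$. Write $w_s$ for the
least weight of an error with syndrome $s$. The syndrome \emph{splits} if the
sets of MP-optimal and MLD-optimal classes are disjoint for all small $t$, and
it is \emph{neutral} if they intersect for all small $t$. The onset $m$ is the
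least $w_s$ of a syndrome that splits. For a code of distance $d$ one writes
\begin{equation}
 m=h+r,\qquad h=\lceil d/2\rceil ,
\end{equation}
and calls $r$ the rigidity depth. The main theorem of Ref.~\cite{ZY}
determines $r$ for six families.

A large part of its proof is computational. The five-qubit family needs a
ten-state recursion with 144 branch identities. The four-qubit family needs a
cone with 278 inequalities, entered by exact computation through depth 24. The
Gross code needs 24 satisfiability instances for the lower bound and further
searches for the witness. The later version of Ref.~\cite{ZY} also relies on
computer certificates. Related work enumerates the lightest logical operators
of the Gross code by search \cite{Ott,RowshanDevitt} and relates bivariate
bicycle codes through covering maps \cite{Covers}.

Here we prove the theorem without certificates or searches. The only computed
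facts we import are the distances $6$ and $12$ of two bivariate bicycle codes
\cite{Gross}. No lemma of Ref.~\cite{ZY} is assumed, but we keep several of
its ideas: the comparison of peak and mass, the packing of disjoint violated
checks, the use of Pauli purity, and the witnesses for the two qLDPC families.
Further credit is given where it applies.

Section~\ref{sec:result} states the theorem, Sec.~\ref{sec:mechanisms}
explains the simplifications, and Sec.~\ref{sec:gap} records the consequence
for failure rates. The complete proofs follow in the Supplemental Material.

\section{Half-distance bound and the three depths}
\label{sec:result}

Two errors with the same syndrome and different classes multiply to a logical
operator. If $w_s<h$, only one class therefore contains an error of weight
$w_s$, and both decoders choose it as $t\to0$. Thus $m\ge h$ for every
stabilizer code. The following theorem gives the exact value in the six
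families, which are defined in Secs.~\ref{s:five}--\ref{s:gross}.

\begin{theorem}[Onset hierarchy]\label{thm:main}
Take a code from Table~\ref{tab:main}, with the listed value of $m$. For every
direction with $x,y,z>0$, all syndromes with $w_s<m$ are neutral. For every
direction in the listed region, some syndrome with $w_s=m$ splits, and the two
decoders' success probabilities on it differ at order $t^m$. Hence the onset
on that region is exactly $m$.
\end{theorem}

\begin{table}[h]
\caption{Onsets and sufficient noise regions. Each of our regions contains the
one certified in Ref.~\cite{ZY}. The four-qubit distances are
$d_\ell=2,4,9,19,\ldots$, with $d_{\ell+3}=d_{\ell+2}+d_{\ell+1}+3d_\ell$.}
\label{tab:main}
\small
\begin{tabular}{llclll}
\toprule
Family & Distance & $r$ & $m$ & Region proved here & Region of Ref.~\cite{ZY}\\
\midrule
$[[4,1,2]]^{\circ\ell}$, $\ell\ge1$ & $d_\ell$ & 0 & $\lceil d_\ell/2\rceil$
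 & $z<y$, $y(x+y)<2z^2$ & $|x-0.1|,\,|y-0.5|\le10^{-3}$\\
$[[5,1,3]]^{\circ\ell}$, $\ell\ge2$ & $3^\ell$ & 0 & $(3^\ell+1)/2$
 & $z<y$, $x^2+y^2<2yz$ & also $x<z$, $xy^2<z^3$\\
Rotated planar & odd $d\ge3$ & 0 & $(d+1)/2$
 & $z<y<2z$ & $z<y<2z(1-x^2/y^2)$\\
Square toric & odd $d\ge3$ & 1 & $(d+3)/2$
 & $z<y<3^{1/3}z$ & $z<y<2^{1/3}z$\\
Gross & 12 & 1 & 7 & $z<y<\sqrt2\,z$ & same\\
$\mathcal H_q$, $q\ge1$ & $2q$ & 2 & $q+2$ & $x<y<\sqrt2\,x$ & same\\
\bottomrule
\end{tabular}
\end{table}

\section{Mechanisms of the proof}
\label{sec:mechanisms}

\subsection{Concatenation and cuts of a logical operator}
We divide one lightest logical operator between two errors $E$ and $F$ so that
both act on every lowest-level block of its support. A weight count then fixes
the logical label of each block in any equally light error. Peaks and masses
become products over blocks, and blocks cut in opposite ways cancel from their
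ratios. What remains is a calculation on four or five qubits
(Secs.~\ref{s:five} and \ref{s:four}).

\subsection{Open and periodic boundaries}
On the planar patch we put the errors on alternate qubits of the diagonal. The
resulting syndrome has three lightest errors at every distance, so no paths
have to be counted (Sec.~\ref{s:planar}). The toric code and $\mathcal H_q$
are the hypergraph products built from $1+\alpha$ and $1+\alpha+\alpha^2$. One
lemma shows that their light logical operators are straight lines. One witness
serves both, and its degeneracy comes from the tilings of a small rectangle by
bars (Sec.~\ref{s:product}).

\subsection{Light stabilizers of the Gross code}
A lightest logical operator of mixed Pauli type would contain a light
stabilizer in its support. By sorting qubits according to their coordinates
modulo three, we show that this stabilizer is one check or two overlapping
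checks. A local count excludes both. The same two facts determine the lightest
errors of the witness (Sec.~\ref{s:gross}).

\section{Failure-rate gap}
\label{sec:gap}

Let MP break its ties in the best possible way. On the regions of
Table~\ref{tab:main},
\begin{equation}
 P_{\rm fail}^{\rm MP}-P_{\rm fail}^{\rm MLD}=K_mt^m+O(t^{m+1}),
 \qquad K_m=\sum_{s:\,w_s=m}\kappa_s>0 ,
 \label{eq:gap}
\end{equation}
where $\kappa_s\ge0$ is the leading mass that MP loses on the syndrome $s$.
As in Ref.~\cite{ZY}, this follows from Theorem~\ref{thm:main} by summing over
syndromes (Sec.~\ref{s:gap}).

\section{Discussion and outlook}

In all six families the split comes from a few qubits, and the rest of the
error serves to equalize two weights. The regions in Table~\ref{tab:main} are
sufficient, and we do not claim that they are maximal. We do not revisit the
finite-noise numerics of Ref.~\cite{ZY}. Its later version adds a seventh
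example, $m=5$ for the $[[72,12,6]]$ code, by enumeration. That example is not
treated here, although Lemma~\ref{lem:small} may be a useful first step.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplemental Material}\end{center}

\section{Definitions and the peak--mass test}
\label{s:defs}

Pauli operators are taken modulo phase, and $|E|$ is the weight of $E$. A
\emph{logical} is an operator that commutes with all stabilizers and is not
itself a stabilizer. An error with $a,b,c$ letters $X,Y,Z$ has probability
$t^{|E|}\mu(E)[1+O(t)]$, where $\mu(E)=x^ay^bz^c$ and the last factor depends
on $E$ only through $|E|$.

A \emph{ground error} of the syndrome $s$ is an error of weight $w_s$ with that
syndrome. Two ground errors \emph{compete} if they lie in different classes.
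The \emph{peak} $T_C$ and \emph{mass} $P_C$ of a class $C$ are the maximum and
the sum of $\mu$ over its ground errors, both zero if there are none. For
small $t$, the MP winners are exactly the classes of largest peak, and every
MLD winner has largest mass. Put
\begin{equation}
 \kappa_s=\max_C P_C-\max\{P_C:\ C\text{ has largest peak}\}.
\end{equation}

\begin{lemma}[Peak--mass test]\label{lem:test}
If $\kappa_s>0$, then $s$ splits. The syndrome $s$ is neutral if
(a) any two competing ground errors have the same $\mu$, or
(b) no class contains two ground errors.
In particular $s$ is neutral if $w_s<d/2$.
\end{lemma}

\begin{proof}
If $\kappa_s>0$, no MP winner has largest mass. In case (a) every class with a
ground error is an MP winner. In case (b) mass equals peak. So in both cases
every MLD winner is an MP winner. If $w_s<d/2$, there are no competing ground
errors and (a) applies.
\end{proof}

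For the three families with $r=0$ it now suffices to find a syndrome with
$w_s=h$ and $\kappa_s>0$.

\section{The cyclic \texorpdfstring{$[[5,1,3]]$}{[[5,1,3]]} family}
\label{s:five}

The seed stabilizer is generated by the cyclic shifts of $XZZXI$, with
$\overline X=XXXXX$ and $\overline Z=ZZZZZ$. All its nonidentity elements have
weight four. Each of the ten triples of qubits therefore supports at most one
logical per class, and the weight-three logicals are the thirty cyclic shifts
of
\begin{equation}
 \overline X:\ YIXIY,\ IZXZI;\qquad
 \overline Y:\ ZIYIZ,\ IXYXI;\qquad
 \overline Z:\ XIZIX,\ IYZYI.
 \label{eq:five-words}
\end{equation}
Consider a block with the syndrome of $Z_1$, and give the class of
$Z_1\overline\sigma$ the label $\sigma$. For $\sigma\ne I$, its lightest errors
are obtained by deleting $Z_1$ from the shifts in Eq.~\eqref{eq:five-words}
that contain it. For $x<y$ this gives
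\begin{equation}
\begin{array}{c|cccc}
\text{label}&I&X&Y&Z\\ \hline
\text{least weight}&1&2&2&2\\
\text{peak}&z&xz&yz&y^2\\
\text{mass}&z&2xz&2yz&x^2+y^2
\end{array}
\label{eq:five-table}
\end{equation}
The last two columns give the ratios found by recursion in Ref.~\cite{ZY},
which also pairs oppositely cut sub-blocks.

\begin{proposition}\label{prop:five}
Let $\ell\ge2$, $z<y$, and $x^2+y^2<2yz$. Then the depth-$\ell$ code has a
syndrome with $w_s=h$ and $\kappa_s>0$.
\end{proposition}

\begin{proof}
The hypotheses imply $x<y$. View the code as seed blocks under an outer code
of depth $\ell-1$ and distance $N=3^{\ell-1}$. Starting from $X$, apply
$\ell-1$ times the substitution $X\to YIXIY$, $Y\to ZIYIZ$, $Z\to XIZIX$,
$I\to IIIII$. The result $U$ is an outer logical of weight $N$, and it is a
palindrome with central letter $X$. Let $\Sigma=\supp U$.

No nonidentity outer stabilizer is supported on $\Sigma$. Indeed, at the top
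level it would induce a seed stabilizer of weight at most three, which is the
identity. It would then restrict to a stabilizer on each sub-block, and we
conclude by induction. Hence two distinct words on $\Sigma$ with the same outer
syndrome lie in different classes and differ at all $N$ sites.

Let $e$ be the left half of $U$ with $Z$ at the center, and let $f$ be the
right half with $Y$ at the center. Then $ef=U$ and $|e|=|f|=(N+1)/2$. Let $s$
be the syndrome of the encoded $e$ multiplied by $Z_1$ on every block of
$\Sigma$. The block labels of an error with syndrome $s$ form a word $g$ with
the outer syndrome of $e$. The least weight of an error with labels $g$ is
\[
 N+|\supp g\cap\Sigma|+3\,|\supp g\setminus\Sigma| .
\]
For $e$ and $f$ this is $(3N+1)/2=h$.

Suppose it is at most $h$ for some $g\ne e,f$. If $g$ had a letter outside
$\Sigma$, then $|g|\le(N+1)/2-2$. Both $ge$ and $gf$ would be lighter than $N$
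and hence stabilizers, although their product is $U$. So $g$ is supported on
$\Sigma$ and differs from both $e$ and $f$ at every site. At each noncentral
site one of $e,f$ is $I$, so $N-1\le|g|\le(N+1)/2$. This forces $N=3$,
$e=YIZII$, $f=IIYIY$, and $g=\sigma III\tau$ with $\sigma,\tau\in\{X,Z\}$. The
stabilizer $IXZZX$ excludes $\sigma=\tau=Z$. Thus $g$ has least weight $h$ and
peak at most $z\cdot xz\cdot y^2$, which is below the peak $z\cdot yz\cdot y^2$
of $e$.

Therefore $w_s=h$. The peaks and masses of $e$ and $f$ are products of entries
of Eq.~\eqref{eq:five-table}, and their noncentral factors agree because $U$
is a palindrome. Hence
\[
 \frac{T_e}{T_f}=\frac yz>1,\qquad
 \frac{P_e}{P_f}=\frac{x^2+y^2}{2yz}<1 .
\]
The class of $e$ is the only MP winner, and its mass is not the largest.
\end{proof}

\section{The \texorpdfstring{$[[4,1,2]]$}{[[4,1,2]]} family}
\label{s:four}

The seed stabilizer is $\langle IYIX,ZIZI,YZXY\rangle$, with
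$\overline X=YIXI$ and $\overline Z=YIYX$. Its only elements of weight one or
two are $Y_2X_4$ and $Z_1Z_3$. The logicals of weight below four are
\begin{equation}
\begin{array}{ll}
\overline X:& YIXI,\ XIYI,\ IZIY,\ IXIZ;\\
\overline Y:& ZIIX,\ IIZX,\ ZYII,\ IYZI;\\
\overline Z:& XIXX,\ YIYX,\ XYXI,\ YYYI,\ IZZZ,\ ZZIZ,\ IXZY,\ ZXIY.
\end{array}
\label{eq:four-words}
\end{equation}
Let $w_X,w_Y,w_Z$ be the least weights of the three logical classes at a given
depth. They start at $(2,2,3)$. Whenever $w_X\le w_Y<w_Z<2w_X$, the cheapest
words for the next level are
\begin{equation}
 X\to YIXI,\ XIYI;\qquad Y\to ZIIX,\ IIZX;\qquad Z\to XIXX,
 \label{eq:four-rules}
\end{equation}
together with $Y\to ZYII,IYZI$ and $Z\to YIYX,XYXI,YYYI$ if $w_X=w_Y$. The new
weights $(w_X+w_Y,\ w_X+w_Z,\ 3w_X)$ satisfy the same inequalities, now all
strict. This is the distance recursion of Ref.~\cite{ZY}, and $d_\ell=w_X$.

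Let $\ell\ge2$. The \emph{pattern} of a logical is its word of labels on the
lowest-level blocks. Give the labels $I,X,Y,Z$ the costs $0,2,2,3$. Every
pattern costs at least $d=d_\ell$. Those of cost $d$ arise from $X$ by $\ell-1$
rounds of Eq.~\eqref{eq:four-rules}, with the extra words allowed in the last
round only. Let $U$ be the pattern that always uses the first listed word.

\begin{lemma}\label{lem:pattern}
A pattern $V$ of cost $d$ with $\supp V\supseteq\supp U$ has the same support
as $U$ and has its letters $Z$ in the same places.
\end{lemma}

\begin{proof}
The number of letters of each kind before the last round does not depend on
the choices made. The last round turns $X,Y,Z$ into $2,2,3$ letters. So the two
supports have equal size and coincide. Each last-round word of $V$ thus has
support $\{1,3\}$, $\{1,4\}$, or $\{1,3,4\}$. Among the cheapest words with
these supports only $ZIIX$ contains a $Z$, and it is the only one on $\{1,4\}$.
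\end{proof}

\begin{proposition}\label{prop:four}
Let $\ell\ge1$, $z<y$, and $y(x+y)<2z^2$. Then the depth-$\ell$ code has a
syndrome with $w_s=h$ and $\kappa_s>0$.
\end{proposition}

\begin{proof}
The hypotheses give $x+y<2z$ and $x<z<y$. For $\ell=1$, the ground errors of
the syndrome of $Z_1$ form the classes $\{Y_2,X_4\}$ and $\{Z_1,Z_3\}$. Their
peaks are $y>z$ and their masses are $x+y<2z$, as required.

For $\ell\ge2$, let $n_X,n_Y,n_Z$ count the letters of $U$, so that
$n_X,n_Y\ge1$. Put $\delta=n_Z\bmod2=d\bmod2$. Define errors $E$ and $F$ on the
blocks $j\in\supp U$ as follows, and let both be the identity elsewhere.
\begin{enumerate}
\item On an $X$ block, $E_j$ and $F_j$ are the two letters of a weight-two
$\overline X$. Each is the only weight-one error in its class, and every
ordered pair of distinct letters is available. Choose the pairs to be the
steps of a walk of length $n_X$ from $Y$ to $Z$ on the triangle $\{X,Y,Z\}$.
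Then $\prod_j\mu(E_j)/\mu(F_j)=y/z$.
\item On a $Y$ block, $E_j=Y_2$ and $F_j=Z_1$, as for $\ell=1$.
\item Group the $Z$ blocks in pairs. Use $(E_j,F_j)=(XIII,IIXX)$ on one block
of each pair and the reverse on the other.
\item If one $Z$ block is left over, use $(E_j,F_j)=(XXII,YIIY)$. These violate
the disjoint checks $Z_1Z_3$ and $Y_2X_4$, so every error with their syndrome
has weight at least two. The weight-two members of their classes are
$\{XXII,IIYZ\}$ and $\{YIIY,IZXI\}$.
\end{enumerate}
Then $EF$ is a logical with pattern $U$, and $|E|=|F|=(d+\delta)/2=h$.

Let $G$ have the same syndrome and $|G|\le h$. Suppose $G$ is not in the class
of $F$, and let $V$ be the pattern of $GF$. On each block
$\cost(V_j)\le|G_j|+|F_j|$, and on the leftover block
$\cost(V_j)\le3\le|G_j|+|F_j|-1$. Summing gives
\[
 d\le\cost(V)\le|G|+h-\delta\le d,
\]
so all these inequalities are equalities. In particular $|G|=h$ and $V_j\ne I$
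on $\supp U$, and Lemma~\ref{lem:pattern} applies. On an $X$ or $Y$ block,
$G_jF_j$ is then a weight-two logical containing $F_j$. By
Eq.~\eqref{eq:four-words}, no single-qubit operator occurs in both a weight-two
$\overline X$ and a weight-two $\overline Y$. Hence $V=U$, so $G_j$ is in the
class of $E_j$ for every $j$. The same argument holds with $E$ and $F$
exchanged.

Thus $w_s=h$, only the classes of $E$ and $F$ contain ground errors, and their
peaks and masses are products over blocks. The paired $Z$ blocks cancel,
leaving
\[
 \frac{T_E}{T_F}=\Bigl(\frac yz\Bigr)^{1+n_Y-\delta}>1,\qquad
 \frac{P_E}{P_F}=\frac yz\Bigl(\frac{x+y}{2z}\Bigr)^{n_Y}
 \Bigl(\frac{x^2+yz}{y^2+xz}\Bigr)^{\delta}\le\frac{y(x+y)}{2z^2}<1 .
\]
Here we used $y^2+xz-x^2-yz=(y-x)(x+y-z)>0$.
\end{proof}

\section{Rotated planar code: a diagonal witness}
\label{s:planar}

The qubits are $(i,j)$ with $0\le i,j\le d-1$, for odd $d\ge3$. The plaquette
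$\square_{i,j}=\{i,i+1\}\times\{j,j+1\}$ is a $Z$ check for even $i+j$ and an
$X$ check for odd $i+j$. The weight-two checks are the truncated $X$ plaquettes
along rows $0$ and $d-1$ and the truncated $Z$ plaquettes along columns $0$ and
$d-1$.

\begin{proposition}\label{prop:planar}
If $z<y<2z$, some syndrome has $w_s=h$ and $\kappa_s>0$.
\end{proposition}

\begin{proof}
Put
\[
 E=Y_{0,0}X_{1,1}X_{3,3}\cdots X_{d-2,d-2},\qquad
 F=Z_{0,0}X_{2,2}X_{4,4}\cdots X_{d-1,d-1}.
\]
Their product is the logical $X$ on the diagonal. Multiplying $F$ by the
boundary check $X_{d-1,d-2}X_{d-1,d-1}$ gives a third error $F'$ of weight $h$.
We show that these are all the ground errors. The two classes then have peaks
$x^{h-1}y>x^{h-1}z$ and masses $x^{h-1}y<2x^{h-1}z$.

The violated checks are $\square_{-1,0}=\{(0,0),(0,1)\}$ and $\square_{i,i}$ for
$1\le i\le d-2$. The $h$ checks
$\square_{-1,0},\square_{1,1},\square_{3,3},\ldots,\square_{d-2,d-2}$ are
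disjoint. So $w_s=h$, and a ground error has one qubit in each of them and no
others.

For odd $i$, the qubit in $\square_{i,i}$ carries $X$ or $Y$. It is not
$(i,i+1)$, since it would be alone in the satisfied $Z$ check
$\square_{i-1,i+1}$. Likewise $\square_{i+1,i-1}$ excludes $(i+1,i)$ unless
$i=d-2$. The violated checks $\square_{2,2},\square_{4,4},\ldots$ now force
these qubits to lie all in odd rows or all in even rows. Outside row $0$, the
support is therefore that of $E$, $F$, or $F'$.

The qubit in row $i\ge1$ is alone in the satisfied $X$ check
$\square_{i,i-1}$, so it carries $X$. The qubit in row $0$ carries $Y$ or $Z$,
and $\square_{0,1}$ forces it to be $(0,0)$. Finally $\square_{0,0}$ decides
between $Y$ and $Z$.
\end{proof}

\section{Toric and separable codes: lines and tilings}
\label{s:product}

We use bivariate bicycle notation here and in Sec.~\ref{s:gross}. Subsets of a
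discrete torus are identified with polynomials over $\mathbb F_2$, the point
$(i,j)$ being $\alpha^i\beta^j$. It lies in column $i$ and row $j$. Each point
$p$ carries two qubits $L(p)$ and $R(p)$. Given subsets $A$ and $B$, the $X$
check at $p$ acts on $L(p+A)\cup R(p+B)$, and the $Z$ check at $p$ acts on
$L(p-B)\cup R(p-A)$.

Write a Pauli operator as $X_aZ_b$, with $X$ part $a$ and $Z$ part $b$. An $X$
part $a=(u,v)$, with $u$ in $L$ and $v$ in $R$, has syndrome $Bu+Av$. It is an
\emph{$X$ cycle} if $Bu=Av$, and it is a stabilizer if $(u,v)=(Aw,Bw)$ for some
$w$. If $|A|=|B|=3$, every cycle has even weight. The \emph{duality}
$L(p)\leftrightarrow R(-p)$ exchanges the two kinds of check. Every statement
therefore also holds with $X\leftrightarrow Z$ and $x\leftrightarrow z$.

In this section the torus is $\mathbb Z_n\times\mathbb Z_n$ and
\[
 A=f(\beta),\qquad B=f(\alpha),\qquad f(\alpha)=1+\alpha+\cdots+\alpha^{k-1}.
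\]
The toric code has $k=2$ and odd $n=d\ge3$. The code
$\mathcal H_q=[[18q^2,8,2q]]$ has $k=3$, $n=3q$, and $d=2q$. Thus $d>k$ except
for $\mathcal H_1$. Let $\mathcal K$ be the set of length-$n$ words annihilated
by $f$. Its nonzero words have weight $d$. They are the all-ones word for $k=2$
and the three shifts of $110110\cdots$ for $k=3$. The multiples of $f$ form
$\mathcal K^\perp$, so none of them is a single point.

An \emph{$X$ line} is a nonzero word of $\mathcal K$ on a row of $L$ or a column
of $R$. A \emph{$Z$ line} is such a word on a column of $L$ or a row of $R$.
Each line is a cycle and meets some line of the other type once, so it is a
logical. We recall why every logical $X$ cycle meets some $Z$ line oddly
\cite{TZ,KP}. If $(u,v)$ meets all of them evenly, the columns of $u$ are
multiples of $f$, so adding a stabilizer makes $u=0$. Then $v$ has columns in
$\mathcal K$ and rows that are multiples of $f$. Hence $v=Bw$ with $Aw=0$, and
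the cycle is a stabilizer.

\subsection{Neutral layers}

The next two lemmas merge and shorten the separate toric and hypergraph
product arguments of Ref.~\cite{ZY}, from which the count in
Eq.~\eqref{eq:excess} is taken.

\begin{lemma}[Light logicals are lines]\label{lem:lines}
If $d>k$, every logical of weight at most $d+k-1$ is $X$ on an $X$ line or $Z$
on a $Z$ line.
\end{lemma}

\begin{proof}
By duality and transposition, assume that the $X$ part $(u,v)$ meets oddly a
$Z$ line in $L$, with word $c$. Since $f(\alpha)u=f(\beta)v$, the inner products
of the columns of $u$ with $c$ form a nonzero word of $\mathcal K$. So $u$ meets
at least $d$ columns, and the logical has at most $k-1$ qubits in $R$.

Suppose $v\ne0$. Each row of $f(\beta)v$ is a multiple of $f$, so it is not a
single point. This excludes one point, and also two points in different rows.
Thus $k=3$ and $v$ is two points in one row. Then $|u|=d$, with at most one
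point per column, and three rows of $u$ have the same nonzero image under $f$.
These rows are nonempty and disjoint as words. Two of them add up to a nonzero
word of $\mathcal K$, which uses all $d$ points and leaves none for the third.
Hence $v=0$. The rows of $u$ now lie in $\mathcal K$ and $|u|<2d$, so $u$ is a
line.

The $Z$ part $(u',v')$ satisfies $f(\beta^{-1})u'=f(\alpha^{-1})v'$ and has at
most $k-1$ qubits off this line. If $v'\ne0$, then as above $k=3$ and $v'$ is
two points in one column, so $u'$ lies on the line. The columns of the left side
then have weight $0$ or $3$, while the right side has a column of weight $2$.
Hence $v'=0$ and the columns of $u'$ lie in $\mathcal K$. A nonzero one would
have at least $d-1\ge k$ qubits off the line, so $u'=0$.
\end{proof}

\begin{lemma}\label{lem:product-neutral}
Every syndrome with $2w_s\le d+k-1$ is neutral.
\end{lemma}

\begin{proof}
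For $\mathcal H_1$, a stabilizer $(Aw,Bw)$ consists of full columns of $L$ and
full rows of $R$, and it has even weight. So nonidentity stabilizers have
weight at least six. Since $w_s\le2$, Lemma~\ref{lem:test}(b) applies.

Let $d>k$, and let $E,F$ be competing ground errors. By Lemma~\ref{lem:lines}
and duality, take $EF=X_\Lambda$ for a line $\Lambda$. The two errors agree off
$\Lambda$ and have the same $Z$ part $b$, so
\begin{equation}
 2w_s-d=|b\cap\Lambda|+2\,|\supp F\setminus\Lambda| .
 \label{eq:excess}
\end{equation}
If $b\cap\Lambda=\varnothing$, both errors have only letters $X$ on $\Lambda$,
and $\mu(E)=\mu(F)$. If this holds for all competing pairs,
Lemma~\ref{lem:test}(a) applies.

Otherwise fix a pair with $b\cap\Lambda\ne\varnothing$. Since $2w_s-d\le2$, both
errors are supported on $\Lambda$ and $|b|=2w_s-d>0$. Any ground error $G$
competes with one of them, say $F$. If $GF$ were a $Z$ line, $GE$ would be a
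logical of mixed type, contrary to Lemma~\ref{lem:lines}. So $GF=X_{\Lambda'}$
for an $X$ line $\Lambda'$. Equation~\eqref{eq:excess} for this pair gives
$|b\setminus\Lambda'|=2|\supp F\setminus\Lambda'|$. As $b\subseteq\supp F$, this
forces $\supp F\subseteq\Lambda'$. Distinct $X$ lines share at most $d/2<w_s$
qubits, so $\Lambda'=\Lambda$ and $G=E$. Hence $E$ and $F$ are the only ground
errors, and Lemma~\ref{lem:test}(b) applies.
\end{proof}

\subsection{A common witness}

Put $N=(n-3)/k$. Then $N+3$ equals $(d+3)/2$ for the toric code and $q+2$ for
$\mathcal H_q$, and Lemma~\ref{lem:product-neutral} covers all smaller weights.
Define
\[
 J=\{L(0,0),L(1,0),L(2,0)\},\qquad S=\{L(4+ki,0):0\le i<N\}.
\]

\begin{proposition}\label{prop:product}
The syndrome of $X_SZ_J$ has $w_s=N+3$. It has $\kappa_s>0$ if
$z<y<3^{1/3}z$ for the toric code, and if $z<y<\sqrt2\,z$ for $\mathcal H_q$.
\end{proposition}

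By duality, the same conclusion for $\mathcal H_q$ holds on $x<y<\sqrt2\,x$
with the dual witness.

\begin{proof}
\emph{Step 1: packing.}
The violated $X$ checks form the rectangle $\{0,1,2\}\times\{1-k,\ldots,0\}$.
They act on columns $0,1,2$ of $L$ and columns $0,\ldots,k+1$ of $R$. The $N$
checks of type $Z$ at $(k+2+ki,0)$, $0\le i<N$, are violated, are pairwise
disjoint, and avoid those columns. Any error with this syndrome has an $X$ or
$Y$ in each of them. The $X$ checks containing a given qubit form a bar of
length $k$, vertical for $L$ and horizontal for $R$. So the error needs three
more qubits, carrying $Y$ or $Z$, to cover the rectangle. Hence $w_s=N+3$, and
in a ground error the three bars tile the rectangle.

Multiplying $X_SZ_J$ by the $Z$ check at $(2,0)$ gives another ground error with
$\mu=x^Nz^3$. For $k=2$, so does the $Z$ check at $(1,0)$. The class of $X_SZ_J$
thus has mass at least $3x^Nz^3$ for $k=2$ and $2x^Nz^3$ for $k=3$. Multiplying
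instead by an $X$ line in row $0$ that contains $S$ gives a ground error with
$\mu=\mu_*$, where $\mu_*=x^Ny^3$ for $k=2$ and $\mu_*=x^Ny^2z$ for $k=3$. It
remains to show that every ground error with $\mu\ne x^Nz^3$ has $\mu=\mu_*$ and
is the only ground error in its class.

\emph{Step 2: the case $d>k$.}
By Step 1, a ground error has its $L$ qubits in row $0$ and its $R$ qubits in
rows $1-k,\ldots,0$. Its $X$ part satisfies $f(\alpha)(u+S)=f(\beta)v$. The left
side lies in one row, and no column of the right side is a single point, so
both sides vanish. The columns of $v$ are words of $\mathcal K$ of weight at
most $k<d$. Hence $v=0$ and $u=S+c$ with $c\in\mathcal K$.

The $N$ qubits in the $Z$ checks therefore lie in row $0$ of $L$. The three bars
account for all violated $X$ checks, so the $Z$ part on these $N$ qubits is a
cycle in one row of $L$, and it vanishes. If $c=0$, then $\mu=x^Nz^3$. If
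$c\ne0$, it covers three qubits of $J$ for $k=2$ and two for $k=3$, so
$\mu=\mu_*$. At least two bars are then vertical, hence all three are, and the
error is $X_{S+c}Z_J$. Different words $c$ give different classes, as required.

\emph{Step 3: the code $\mathcal H_1$.}
Here $N=0$, and a ground error has $Y$ or $Z$ on each of its three qubits. Its
$X$ part is a cycle, so it has weight $0$ or $2$, and $\mu$ is $z^3$ or $y^2z$.
Two ground errors in one class differ by a stabilizer of weight at least six,
so their supports are disjoint. Their $X$ parts differ by a stabilizer of weight
at most four, so they are equal and hence empty. Both errors then have
$\mu=z^3$.
\end{proof}

\section{Gross code: light cycles and the onset}
\label{s:gross}

Now let $A=\alpha^3+\beta+\beta^2$ and $B=\beta^3+\alpha+\alpha^2$. We use the
following published fact \cite{Gross}: the code on the \emph{small torus}
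$\mathbb Z_6\times\mathbb Z_6$ has distance $6$, and the Gross code, on
$\mathbb Z_{12}\times\mathbb Z_6$, has distance $12$.

A \emph{band} is the set of points with a given second coordinate modulo three.
A \emph{stack} is the set with a given first coordinate modulo three. The set
$B$ lies in band $0$ and meets each stack once. The set $A$ lies in stack $0$
and meets each band once. Their nonzero differences are
\[
 D_A=\pm\{(0,1),(3,-1),(3,-2)\},\qquad D_B=\pm\{(1,0),(1,3),(2,3)\}.
\]
The twelve elements of $D=D_A\cup D_B$ are distinct on both tori. So two checks
of the same type share one qubit if their positions differ by an element of $D$,
and none otherwise. Call the sum of two overlapping checks of the same type a
\emph{pair}. It has weight ten.

\subsection{Cycles of weight at most ten}

The projection between the two tori is studied in Ref.~\cite{Covers}. As we
recall it, the analytic proof of the Gross distance that has been formalized in
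Lean (see the account in Ref.~\cite{AnYang}) also uses this projection and
contains the statement of Lemma~\ref{lem:small}. We claim no priority for that
statement.

\begin{lemma}\label{lem:small}
On the small torus, every nonzero $X$ cycle has weight at least six, and every
nonzero $X$ stabilizer of weight at most ten is a check or a pair.
\end{lemma}

\begin{proof}
The symmetry $\alpha\leftrightarrow\beta$ exchanges $A$ with $B$, $u$ with $v$,
and stacks with bands.

(i) \emph{A multiple of $B$ has at least three points in each band that it
meets, and likewise for $A$ and stacks.}
Multiplication by $B$ preserves bands, so we may work in band $0$. Substitute
$\beta^3\mapsto\alpha+\alpha^2$ and reduce modulo $1+\alpha^2+\alpha^4$. This is
a ring homomorphism that sends $B$ to zero. The twelve points of the band go to
$\alpha^i$ and $\alpha^i+\alpha^{i+1}$, $i\in\mathbb Z_6$. These are nonzero and
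distinct, because a nonzero multiple of $1+\alpha^2+\alpha^4$ consists of all
even powers, all odd powers, or all six.

(ii) \emph{If $(u,0)$ is a nonzero stabilizer, then $u$ meets at least two bands
and at least two stacks, and likewise for $(0,v)$.}
We have
\[
 A+\alpha^2B=(\beta+\alpha^4)(1+\alpha^2\beta^2).
\]
If $u=Aw$ and $Bw=0$, then $u$ is a multiple of $1+\alpha^2\beta^2$. So it meets
each coset of $\{(0,0),(2,2),(4,4)\}$ evenly. Two points of one coset lie in
different bands and different stacks.

A nonzero cycle of weight at most five is a stabilizer, since the distance is
six. By (i) it lies in one stack of $L$ or one band of $R$, contrary to (ii).
This proves the first claim. For a stabilizer $(u,0)$, the part of $u$ in each
band is itself a cycle. So by (ii) \emph{a nonzero stabilizer $(u,0)$ or $(0,v)$
has weight at least twelve.}

Let $(u,v)$ be a nonzero stabilizer of weight at most ten. Then $u,v\ne0$. By
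(i), the stacks met by $u$ and the bands met by $v$ number at most three in
total. By symmetry assume that $v$ lies in one band. Write
$u=\alpha^3w_1+\beta w_2+\beta^2w_3$ with all $w_i$ in that band. Reading
$Bu=Av$ band by band gives $Bw_i=v$ for each $i$. Since $|v|\ge3$, we have
$|u|\le7$, and the lightest $w_i$, call it $w$, has $|w|\le2$. The stabilizer
$(u,v)+(Aw,Bw)=(u+Aw,0)$ has weight $\sum_i|w_i+w|\le|u|+|w|\le9$, so it is
zero. Thus $(u,v)$ is a sum of at most two checks, and if there are two they
overlap.
\end{proof}

\begin{lemma}[Light cycles]\label{lem:light}
In the Gross code, every nonzero $X$ or $Z$ cycle of weight at most ten is a
check or a pair.
\end{lemma}

\begin{proof}
By duality consider an $X$ cycle $c$. It is a stabilizer, so its reduction
modulo $\alpha^6+1$ is zero, a check, or a pair on the small torus. Let $g$ be
zero, a check, or a pair, respectively, of the Gross code with the same
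reduction. No two qubits of $g$ lie over the same qubit. Counting over each
qubit of the small torus gives
\[
 |c+g|+|c+\alpha^6g|=2|c|\le20 .
\]
Both cycles on the left reduce to zero, so each is the full preimage of a cycle
of half its weight. One of these has weight at most five and vanishes by
Lemma~\ref{lem:small}. Hence $c=g$ or $c=\alpha^6g$.
\end{proof}

\subsection{Purity at half distance}

\begin{lemma}[Purity]\label{lem:pure}
No $X$ cycle $a$ of weight twelve contains a $Z$ cycle $b$ with
$\varnothing\ne b\ne a$.
\end{lemma}

\begin{proof}
Such a $b$ has even weight, so it is a check or a pair. The operators $X_b$ and
$X_{a\setminus b}$ have the same syndrome. Applying $X$ to the qubits of the $Z$
check at the origin gives the syndrome $D$. Modulo three, $D_B$ reduces to
$(\pm1,0)$ and $D_A$ to $(0,\pm1)$.

Let $b$ be a pair, with checks at $0$ and $p\in D$. The syndrome is the
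symmetric difference of $D$ and $p+D$. If $p\in D_B$, reduction modulo three
shows that it contains the disjoint sets $D_A$ and $p+D_A$. If $p\in D_A$, it
contains $D_B$ and $p+D_B$. So it has weight at least twelve, but the two qubits
of $a\setminus b$ flip at most six checks.

Let $b$ be the check at the origin. The six qubits of $a\setminus b$ have
syndrome $D$. The qubit $L(p)$ flips the checks $p+B$, and $R(p)$ flips $p+A$.
Modulo three, these are a full row and a full column. So each qubit flips at
most two checks of $D$, and each of the six must flip exactly two.

Consider $(-1,0)\in D$. An $R$ qubit on this check flips no other check of $D$,
and neither does $L(-3,0)$. The qubit $L(-2,0)$ lies in $b$. So $a\setminus b$
contains the remaining qubit $L(-1,3)$, which also flips $(0,3)\notin D$. A
second qubit must cancel this flip. The candidates are
\[
 L(0,0),\quad L(-2,3),\quad R(-3,3),\quad R(0,2),\quad R(0,1).
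\]
They also flip $(2,0)$, $(-2,0)$, $(-3,4)$, $(0,4)$, and $(0,2)$, respectively,
and none of these is in $D$. So no candidate flips two checks of $D$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:gross-neutral}
Every syndrome of the Gross code with $w_s\le6$ is neutral.
\end{lemma}

\begin{proof}
Competing ground errors $E,F$ must have weight six and disjoint supports, and
$EF=X_aZ_b$ has weight twelve. By duality let $X_a$ be a logical. Then $|a|=12$
and $b\subseteq a$. By Lemma~\ref{lem:pure}, $EF$ is $X_a$ or $Y_a$. Hence
$\mu(E)=\mu(F)$, and Lemma~\ref{lem:test}(a) applies.
\end{proof}

\subsection{The weight-seven witness}

We use the witness of Ref.~\cite{ZY}. Put
\begin{align*}
 J&=\{L(0,4),L(0,5)\},\\
 Q&=\{L(1,2),L(1,4),L(2,0),L(2,2),R(0,0)\},\\
 S&=\{L(3,1),R(1,0),R(1,1),R(1,2),R(2,1)\}.
\end{align*}
Their union $(u,v)$ is an $X$ cycle, since $Bu$ and $Av$ both equal
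\[
 \{(0,1),(0,2),(1,1),(1,4),(2,2),(2,3),(3,0),(4,0),(4,1),(4,2),(5,1)\}.
\]
It is a logical: on the small torus $u$ has exactly two points in stack $1$,
which (i) in the proof of Lemma~\ref{lem:small} forbids for a stabilizer. Thus
$E=X_QY_J$ and $F=X_SZ_J$ have the same syndrome $s$ and different classes.

\begin{proposition}\label{prop:gross}
This syndrome has $w_s=7$, and $\kappa_s>0$ if $z<y<\sqrt2\,z$.
\end{proposition}

\begin{proof}
Let $X_aZ_b$ have syndrome $s$ and support $W$ with $|W|\le7$. The cycles $a+S$
and $a+Q+J$ add up to a logical, so at least one of them is a logical. Call it
$c$.

We first show that $b=J$. Otherwise $g=b+J$ is a nonzero $Z$ cycle of weight at
most nine, and so it is a check. It meets $J$, because $|b|\le7$. The qubits of
$J$ lie in different bands, so $g$ contains exactly one of them, say $j$, and
the other lies in $b\subseteq W$. Both $c$ and $g$ therefore lie in
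$W\cup S\cup\{j\}$, or both lie in $W\cup Q\cup\{j\}$. These sets have at most
thirteen qubits, so $c$ has weight twelve and misses at most one qubit of $g$.
Since $c$ meets $g$ evenly, it contains $g$, contrary to Lemma~\ref{lem:pure}.
Hence $b=J$ and $|a\setminus J|\le5$.

If $a+Q+J$ is a logical, then $12\le|a\setminus J|+5+|J\setminus a|$. This
forces $|a|=5$ and $a\cap J=\varnothing$. The error has weight seven and
$\mu=x^5z^2$, and it is not in the class of $E$.

Otherwise $a+S$ is a logical, so $|a|=7$ and $J\subseteq a$. Then
$(a\setminus J)+Q$ is a cycle of weight at most ten with exactly half of its
qubits in $Q$. No two $L$ qubits of $Q$ differ by an element of $D_A$. So $Q$
meets an $X$ check in at most two qubits and a pair in at most four. By
Lemma~\ref{lem:light} the cycle is zero, and the error is $E$.

Thus $w_s=7$, and the class of $E$ is the only MP winner, with peak and mass
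$x^5y^2$. The $X$ check at $(0,1)$ meets $S$ in $L(3,1),R(1,1),R(2,1)$ and avoids
$J$. Multiplying $F$ by it gives a second ground error, so the class of $F$ has
mass at least $2x^5z^2>x^5y^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and the failure gap}
\label{s:gap}

Neutrality below the listed $m$ follows from Lemma~\ref{lem:test} for the three
families with $r=0$, from Lemma~\ref{lem:product-neutral} for the toric and
separable codes, and from Lemma~\ref{lem:gross-neutral} for the Gross code. None
of these restricts the direction beyond $x,y,z>0$.
Propositions~\ref{prop:five}, \ref{prop:four}, \ref{prop:planar},
\ref{prop:product}, and \ref{prop:gross} give a syndrome with $w_s=m$ and
$\kappa_s>0$ on each listed region.

A syndrome contributes to $P_{\rm fail}^{\rm MP}-P_{\rm fail}^{\rm MLD}$ the
largest class probability minus the largest probability of an MP-winning class.
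This difference is $\kappa_st^{w_s}+O(t^{w_s+1})$, and it is exactly zero for
small $t$ when $s$ is neutral. This completes the proof of
Theorem~\ref{thm:main}, and summing over the finitely many syndromes gives
Eq.~\eqref{eq:gap}. \qed

\end{document}
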